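# A Scaling Algorithm for Minimizing Submodular Functions in Fewer Parallel Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata's scaling algorithm minimizes an integer-valued submodular function on $n$ elements, with absolute values at most $M$, using $O(n^4\log M)$ function evaluations. This paper asks how many evaluations must be made one after another. For every fixed $\varepsilon>0$, we give a randomized algorithm that finds an exact minimizer with high probability in $\tilde O(\sqrt{n\log M}+n^{\varepsilon}\log M)$ parallel rounds, where $\tilde O$ hides powers of $\log n$. The number of rounds thus grows only as the square root of $\log M$ as long as $\log M\le n^{1-2\varepsilon}$. The algorithm makes $n^{O(1)}\log M$ evaluations and real arithmetic operations in total, so it improves parallel time but not sequential time. We also show that, for $n^2\le M\le 2^{n/\log n}$, every algorithm with polynomially many evaluations needs $\Omega((n\log^2M/\log n)^{1/3})$ rounds.

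## 1 Introduction

Consider a ground set $V$ with $n$ elements. A function $f:2^V\to\mathbf R$ is called *submodular* when

$$f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y)\qquad (X,Y\subseteq V).$$

Minimum cut and matroid intersection are among the problems that reduce to minimizing such a function.

Grötschel–Lovász–Schrijver [11] showed that a minimizer can be found in polynomial time, and Iwata–Fleischer–Fujishige [14] and Schrijver [22] gave combinatorial algorithms. Suppose that $f$ is integer-valued, that $|f|\le M$ with $M\ge2$, and that one evaluation takes time $\gamma$. Iwata [13] obtained the bound $O((n^4\gamma+n^5)\log M)$ by a scaling algorithm with $O(\log M)$ phases. Cutting plane methods reduced this to $\tilde O((n^2\gamma+n^3)\log M)$ [16, 17], and Ene–Nguyen [10] recently achieved $\tilde O(n^2\gamma+n^3)$. Throughout, $\tilde O$ hides powers of $\log n$ only.

These algorithms are highly sequential. A *round* is a batch of evaluations whose arguments depend only on the answers in earlier batches. With polynomially many evaluations, $O(n\log n)$ rounds suffice by a result of Jiang [15], at the price of exponential computation. Chakrabarty–Graur–Jiang–Sidford [6] obtained $\tilde O(n^{1/3}M^{2/3})$ rounds. None of the published bounds known to us is sublinear in $n$ once $M\ge n$. On the other side, following Balkanski–Singer [1], Chakrabarty–Chen–Khanna [4] proved that $\tilde\Omega(n^{1/3})$ rounds are needed for $M=\Theta(n)$. Chakrabarty–Graur–Jiang–Sidford [5] proved that $\Omega(n/\log n)$ rounds are needed for $M=n^{\Theta(n)}$.

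For every fixed $\varepsilon>0$, our randomized scaling algorithm finds a minimizer, with probability at least $1-1/n$, in

$$\tilde O\bigl(\sqrt{n\log M}+n^\varepsilon\log M\bigr)$$

rounds (Theorem 4.4). On a real-arithmetic parallel machine with polynomially many processors, its running time is $\tilde O(\gamma)$ times this quantity. The bound is $\tilde O(\sqrt n)$ for polynomially bounded $M$ and $\tilde O(n^{3/4})$ for $\log M=\sqrt n$. With a suitable $\varepsilon$, it is polynomially smaller than $n$ whenever $\log M$ is. Conversely, for $n^2\le M\le2^{n/\log n}$, we show that algorithms with polynomially many evaluations need $\Omega((n\log^2M/\log n)^{1/3})$ rounds (Theorem 5.1). Hence, for such algorithms, $n^{1-\Omega(1)}$ rounds are achievable exactly when $\log M\le n^{1-\Omega(1)}$.

The gain is in rounds and parallel time only. The total work is $n^{O(1)}\log M$ with a large exponent depending on $\varepsilon$, which is worse than the sequential bounds above. The algorithm is not combinatorial.

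The algorithm maintains a Gaussian distribution on $\mathbf R^V$ and a directed graph of implications satisfied by a minimizer. Submodularity makes a natural objective for the Gaussian locally well conditioned. As a result, the Gaussian part of a phase costs about the square root of the increase of a potential. These increases add up to $\tilde O(n)$ over *all* phases, which is the source of the factor $\sqrt{\log M}$. A new procedure completes the graph in $O(n^\varepsilon)$ rounds per phase.

Several ingredients come from earlier work. The objective is that of Gaussian variational inference [7, 20], and we follow its minimizers as in an interior point method [21]. Gaussian smoothing was used for parallel optimization in [3, 6, 9]. Our count of path-following steps resembles the analysis of cooling schedules by Štefankovič–Vempala–Vigoda [23]. The implication graph is due to [14]. Jiang [15] and Ene–Nguyen [10] charge a whole run of a cutting plane method to one potential that survives reductions of the problem, and we do the same for path following. Our procedure for completing the graph is an approximate, parallel relative of that of Bixby–Cunningham–Topkis [2].

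Section 2 collects the tools. The algorithm and its correctness are the subject of Section 3, and Section 4 counts the rounds. Section 5 proves the lower bound.

## 2 Preliminary

Arithmetic operations, comparisons, square roots, and draws from the standard normal distribution have unit cost. Hidden constants may depend on $\varepsilon$. We assume that $n$ is sufficiently large, since otherwise all subsets can be evaluated in one round. We write $|\cdot|$ for the Euclidean norm, $\chi_X$ for the characteristic vector of $X$, and $\operatorname{sym}C=(C+C^{\mathsf T})/2$. The letters $\xi,\zeta$ denote independent standard normal vectors in $\mathbf R^V$.

Add two elements to form $\bar V=V\cup\{\top,\bot\}$, and put $N=n+2$. Every $z\in\mathbf R^V$ is extended by $z_\top=1$ and $z_\bot=0$. Its level sets are $S_r(z)=\{v\in\bar V\mid z_v>r\}$. For a submodular function $g$ on $\bar V$ with $g(\emptyset)=g(\bar V)=0$, the Lovász extension

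$$\hat g(z)=\int_{-\infty}^{\infty}g(S_r(z))\,dr$$

is convex and piecewise linear [18]. Where the $N$ coordinates are distinct,

$$\partial_u\hat g(z)=g(S\cup\{u\})-g(S),\qquad S=\{v\in\bar V\mid z_v>z_u\}.\tag{1}$$

One round of $O(n)$ evaluations of $g$ therefore yields the gradient. For a parameter $\sigma>0$, put $\tilde g(z)=\mathbf E\,\hat g(z+\sigma\zeta)$. By convexity, $\tilde g\ge\hat g$.

Let $\mathcal E$ consist of the vectors $\chi_u$ for $u\in V$ and one vector $\chi_u-\chi_v$ for each unordered pair in $V$. Thus $|\mathcal E|\le n^2$.

**Lemma 2.1** *If $|g|\le C$, then $\tilde g$ is smooth, the partial derivatives of $\hat g$ and $\tilde g$ are at most $2C$ in absolute value, and*

$$\nabla^2\tilde g(z)=\sum_{e\in\mathcal E}w_e(z)\,ee^{\mathsf T},\qquad 0\le w_e(z)\le 2nC/\sigma.$$

*Proof.* The first derivatives are bounded by (1). The identity $\partial_{uv}\tilde g(z)=\sigma^{-1}\mathbf E[\zeta_v\,\partial_u\hat g(z+\sigma\zeta)]$ bounds each second derivative by $2C/\sigma$.

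Raising $z_v$ for $v\ne u$ can only enlarge the set $S$ in (1), so $\partial_{uv}\tilde g\le0$ by submodularity. Raising all coordinates in $V$ equally can only shrink $S$, so the row sums of the Hessian are nonnegative. Take $-\partial_{uv}\tilde g$ as the weight of $\chi_u-\chi_v$, and the sum of row $u$ as the weight of $\chi_u$. ■

Given a parameter $W$, we call a smooth function $h\ge0$ on $\mathbf R^V$ *tame* if $|\nabla h|\le W$ and $\nabla^2h=\sum_e w_e\,ee^{\mathsf T}$ with $0\le w_e\le W$ everywhere.

A *state* is a pair $\theta=(x,A)$ of a vector and a nonsingular matrix. It represents the law of $x+A\xi$. For tame $h$, put $\varphi(z)=|z|^2/2+h(z)$ and

$$G_h(\theta)=\mathbf E\,\varphi(x+A\xi)-\ln|\det A|,\qquad \Psi(h)=\min_\theta G_h(\theta).$$

The value $G_h(\theta)$ depends only on the law. Apply $a^2/2-\ln a\ge1/2$ to the singular values of $A$. This gives

$$G_h(\theta)\ge\mathbf E\,h(x+A\xi)\ge0.\tag{2}$$

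The minimum is attained because the sublevel sets of $G_h$ are compact.

We use local coordinates around $\theta$. Let $p=(y,B)$, where $y$ is a vector and $B$ is symmetric with $I+B\succ0$. Put $\|p\|^2=|y|^2+\|B\|_F^2$, and define

$$\theta\oplus p=(x+Ay,\ A(I+B)),\qquad z_p=x+A(y+(I+B)\xi),\qquad \Gamma(p)=G_h(\theta\oplus p).$$

Every nondegenerate Gaussian law arises from exactly one $p$, and $\Gamma$ is convex. Its gradient is

$$\nabla\Gamma(p)=\Bigl(A^{\mathsf T}\mathbf E\nabla\varphi(z_p),\ \operatorname{sym}\bigl(A^{\mathsf T}\mathbf E[\nabla\varphi(z_p)\xi^{\mathsf T}]\bigr)-(I+B)^{-1}\Bigr).\tag{3}$$

Put $H(p)=A^{\mathsf T}\mathbf E[\nabla^2\varphi(z_p)]A$. By Gaussian integration by parts, the second component of (3) equals

$$\operatorname{sym}\bigl(H(p)(I+B)\bigr)-(I+B)^{-1}.\tag{4}$$

The *decrement* of $\theta$ is $\Delta_h(\theta)=\|\nabla\Gamma(0)\|$.

## 3 A scaling algorithm

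Fix a minimizer $X^*$ of $f:2^V\to\mathbf Z$ for the analysis. Put $f^*=f(X^*)$ and $x^*=\chi_{X^*}$. The parameters are

$$d=\lceil1/\varepsilon\rceil,\quad \rho=n^{3d+33},\quad T=\rho^2,\quad K=N^3T,\quad \sigma=\frac1{N^5K},\quad W=N^9K^2,$$

together with $\ell=\lceil\ln(200n^2W)\rceil$ and $\kappa=80\ell$. Note that $W=n^{O(1)}$ and $\kappa=O(\log n)$, whatever $M$ is. A state is *centered* for $h$ if $\Delta_h(\theta)\le\kappa^{-5}/2$.

The algorithm keeps a scale $U>0$ and a set $F$ of arcs on $\bar V$. The set $F$ always contains the set $F_0$ of all arcs entering $\top$ or leaving $\bot$. A subset of $\bar V$ is *closed* if no arc of $F$ leaves it, and $\operatorname{cl}S$ is the least closed superset of $S$. Let

$$\mathcal D(F)=\{X\subseteq V\mid X\cup\{\top\}\text{ is closed}\}.$$

The closed sets are $\emptyset$, $\bar V$, and the sets $X\cup\{\top\}$ with $X\in\mathcal D(F)$. The pair $(F,U)$ is *valid* if $X^*\in\mathcal D(F)$ and $f(X)\le f^*+U$ for every $X\in\mathcal D(F)$.

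For a valid pair, let $X_F$ be the least member of $\mathcal D(F)$. Define $g$ on closed sets by $g(\emptyset)=g(\bar V)=0$ and

$$g(X\cup\{\top\})=\bigl(f(X)-f(X_F)\bigr)/U\in[-1,1].$$

This is submodular on closed sets, because $\emptyset$ and $\bar V$ are comparable with all of them. As in the standard treatment of ring families (cf. [22]), extend it by

$$g(S)=g(\operatorname{cl}S)+3\,|\operatorname{cl}S\setminus S|.$$

On closed sets, $g(S)+3|S|$ is submodular and nondecreasing. Closure preserves unions, and $\operatorname{cl}(S\cap S')\subseteq\operatorname{cl}S\cap\operatorname{cl}S'$. Hence the extension is submodular. It satisfies $|g|\le4N$, and $g(S)\ge2$ when $S$ is not closed.

For any arc set $F$, let $c_F(S)$ count the arcs of $F$ leaving $S$. With $g^*=g(X^*\cup\{\top\})\le0$, put

$$h_F=K\tilde c_F,\qquad \omega=\hat g-g^*,\qquad \psi_{F,U}=T(\tilde g-g^*).$$

The algorithm uses only gradients of these functions, so it does not need to know $g^*$.

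We shall repeatedly *estimate* $\nabla_p\,\mathbf E\,h(z_p)$, where $h$ is, up to an additive constant, a smoothed Lovász extension. To do so, draw $\xi$ and $\zeta$, and let $s$ be the gradient of the unsmoothed extension at $z_p+\sigma\zeta$. The pair $(A^{\mathsf T}s,\operatorname{sym}(A^{\mathsf T}s\xi^{\mathsf T}))$ is an unbiased estimator. We average $4(n+1)W^2\kappa^{16}n^{12}$ independent copies, all obtained in one round. The other terms of (3) are computed exactly, so this also gives an estimate of $\nabla\Gamma(p)$. An estimate is *good* if its error has norm at most $\kappa^{-8}$.

The procedure $\mathsf{Center}(\theta,h)$ starts from $p=0$ and repeats the following $\lceil6\kappa^2\ln\kappa\rceil$ times: subtract from $p$ an estimate of $\nabla\Gamma(p)$ divided by $\kappa$. It returns $\theta\oplus p$.

The procedure $\mathsf{Follow}(\theta,h,\psi)$ turns a state centered for $h$ into one centered for $h+\psi$. It starts from $t=0$ and repeats the following iteration until $t=1$. Compute an estimate $a'$ of the gradient $a$ of $\mathbf E\,\psi(z_p)$ at $p=0$, and put

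$$t:=\min\{1,\ t+2\kappa^{-3}/\|a'\|\},\qquad \theta:=\mathsf{Center}(\theta,h+t\psi).$$

If $a'=0$, the new value of $t$ is $1$.

The procedure $\mathsf{Chain}(\theta)$ draws $z=x+A\xi$ and sorts $\bar V$ by decreasing $z_v$. It cuts the list wherever two consecutive values differ by at least $\tau=n^{-17}$. This gives blocks $V_0,V_1,\dots,V_{m+1}$. The draw is *good* if

- $\omega(z)\le n^{15}/T$, and
- $|z_u-z_v|\ge\tau$ whenever $u\in X^*\cup\{\top\}$ and $v\notin X^*\cup\{\top\}$.

The procedure $\mathsf{Refine}$ produces arcs from these blocks. Write $[j]=\{1,\dots,j\}$, and for $Y\subseteq[m]$ put

$$\pi(Y)=f\Bigl((V_0\setminus\{\top\})\cup\bigcup_{j\in Y}V_j\Bigr)-f^*.$$

Only differences of values of $\pi$ will be used. Put $\delta=n^{32}U/T$, $\delta_r=(3n^2)^r\delta$, and $k=\lceil n^{1/d}\rceil$. For $r=0,\dots,d$, divide $[m]$ into consecutive intervals of length $k^r$, the last possibly shorter. These are the intervals of *level* $r$. For every interval $J$ and every $i\in J$, the procedure computes a set $R_J(i)\subseteq J$. At level $0$ it is $\{i\}$. For $j\in J$, define

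$$Z_J(j)=\bigcup\{R_J(i)\mid i\in J,\ j\notin R_J(i)\}.$$

Let $J'=(a',b']$ have level $r+1$, and let $i$ lie in its subinterval $J_0=(a_0,b_0]$ of level $r$. Start with $Y=[a_0]\cup R_{J_0}(i)$. Scan from right to left the level-$r$ subintervals $J$ of $J'$ that precede $J_0$, and treat each as follows.

- For every $j\in J$, put $Y_j=(Y\setminus J)\cup Z_J(j)$. Call $j$ *removable* if $\pi(Y_j)-\pi(Y)\le n\delta_r$.
- Replace $Y$ by its intersection with the sets $Y_j$ of all removable $j$.

At the end, put $R_{J'}(i)=Y\setminus[a']$. All pairs $(J',i)$ of one level are handled in parallel, so $\mathsf{Refine}$ takes at most $dk=O(n^\varepsilon)$ rounds. It returns all arcs within each of the $m+2$ blocks, and all arcs from $V_i$ to $V_j$ with $j\in R_{[m]}(i)$.

The whole algorithm is as follows. One pass through Steps 1–5 is a *scaling phase*.

**Step 0:** Put $U:=1+\sum_{v\in V}\bigl(|f(\{v\})-f(\emptyset)|+|f(V)-f(V\setminus\{v\})|\bigr)$. If $U>2^{n^8}$, run the strongly polynomial algorithm of [13] and stop. Otherwise put $F:=F_0$ and $\theta:=\mathsf{Follow}((0,I),0,h_F)$.

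**Step 1:** Put $\theta':=\mathsf{Follow}(\theta,h_F,\psi_{F,U})$.

**Step 2:** Apply $\mathsf{Chain}(\theta')$.

**Step 3:** Apply $\mathsf{Refine}$, and let $F'$ be the union of $F$ and the arcs returned.

**Step 4:** Put $\theta:=\mathsf{Follow}(\theta,h_F,h_{F'\setminus F})$, $F:=F'$, and $U:=U/\rho$.

**Step 5:** If $U\ge1$, go to Step 1. Otherwise return $X_F$.

We turn to correctness, beginning with the conditioning of $\Gamma$.

**Lemma 3.1** *If $h$ is tame and $\Delta_h(\theta)\le1/4$, then $A^{\mathsf T}A\preceq\frac54I$, and all eigenvalues of $\nabla^2\Gamma(p)$ lie in $[1/\kappa,\kappa]$ for $\|p\|\le1/\kappa$.*

*Proof.* Write $\nabla^2\varphi=\sum_ew_e\,ee^{\mathsf T}$ with $0\le w_e\le2W$. Put $a_e=A^{\mathsf T}e$ and $m_e(p)=\mathbf E\,w_e(z_p)$, so that $H(p)=\sum_em_e(p)a_ea_e^{\mathsf T}$. By (4), $\frac34I\preceq H(0)\preceq\frac54I$. Since $\nabla^2\varphi\succeq I$, we obtain $A^{\mathsf T}A\preceq\frac54I$ and $|a_e|^2\le3$.

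Put $\eta=2W\exp(-\ell)\le1/(100n^2)$. If a random variable $Y$ satisfies $\mathbf E\exp Y\le3$, then the inequality $Y\le\ell+\exp(Y-\ell)$ yields

$$\mathbf E[w_e(z_p)Y]\le\ell\,(m_e(p)+3\eta).\tag{5}$$

The matrix $E=3\eta\sum_ea_ea_e^{\mathsf T}$ satisfies $0\preceq E\preceq0.09I$.

We first compare $H(p)$ with $H(0)$, for $p=(y,B)$ with $0<\|p\|\le1/\kappa$. Differentiating the Gaussian density gives, for $0\le s\le1$,

$$\frac{d}{ds}m_e(sp)=\mathbf E[w_e(z_{sp})\,\Xi],\qquad \Xi=y_s^{\mathsf T}\xi+\xi^{\mathsf T}B_s\xi-\operatorname{tr}B_s.$$

Here $y_s=(I+sB)^{-1}y$ and $B_s=(I+sB)^{-1}B$, so $\|(y_s,B_s)\|\le2\|p\|$. For a standard normal scalar $\xi_1$ and $|\beta|\le1/4$,

$$\mathbf E\exp\bigl(\alpha\xi_1+\beta(\xi_1^2-1)\bigr)=\frac{\exp\bigl(-\beta+\alpha^2/(2-4\beta)\bigr)}{\sqrt{1-2\beta}}\le\exp(\alpha^2+2\beta^2).$$

Diagonalizing $B_s$, we get $\mathbf E\exp(\pm\Xi/(8\|p\|))\le\exp(1/8)$. Hence (5) applies to $Y=|\Xi|/(8\|p\|)$, and

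$$\Bigl|\frac d{ds}\ln\bigl(m_e(sp)+3\eta\bigr)\Bigr|\le8\ell\|p\|\le0.1.$$

Thus $H(p)+E$ lies between $\exp(-0.1)$ and $\exp(0.1)$ times $H(0)+E$. In particular,

$$\tfrac12I\preceq H(p)\preceq H(p)+E\preceq2I.\tag{6}$$

The second derivative of $\Gamma$ at $p$ in a direction $(y',B')$ is $Q_0+Q_1$, where

$$Q_0=\sum_e\mathbf E\bigl[w_e(z_p)(a_e^{\mathsf T}y'+a_e^{\mathsf T}B'\xi)^2\bigr],\qquad Q_1=\|(I+B)^{-1/2}B'(I+B)^{-1/2}\|_F^2.$$

We have $\frac12\|B'\|_F^2\le Q_1\le2\|B'\|_F^2$. For a unit vector $q$, $\mathbf E\exp((q^{\mathsf T}\xi)^2/4)=\sqrt2$. Therefore (5) and (6) give

$$Q_2:=\sum_e\mathbf E\bigl[w_e(z_p)(a_e^{\mathsf T}B'\xi)^2\bigr]\le4\ell\sum_e|B'a_e|^2(m_e(p)+3\eta)\le8\ell\|B'\|_F^2.$$

Using $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ in both directions, together with (6), we obtain

$$Q_0\le4|y'|^2+2Q_2,\qquad \tfrac12|y'|^2\le2Q_0+2Q_2.$$

It follows that $Q_0+Q_1\le18\ell\,\|(y',B')\|^2$ and $\|(y',B')\|^2\le66\ell\,(Q_0+Q_1)$. ■

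**Lemma 3.2** *Suppose that $h$ is tame and $\Delta=\Delta_h(\theta)\le3\kappa^{-3}$. Then $\Gamma$ has a unique minimizer $p^*$, and*

$$\Delta/\kappa\le\|p^*\|\le\kappa\Delta,\qquad G_h(\theta)\le\Psi(h)+1.$$

*With good estimates, $\mathsf{Center}(\theta,h)$ returns a state centered for $h$.*

*Proof.* By Lemma 3.1, the minimizer $p^*$ over the ball $\|p\|\le1/\kappa$ has norm at most $\kappa\Delta\le3\kappa^{-2}$. It is interior, and hence is the unique global minimizer. The upper bound on the Hessian gives $\Delta\le\kappa\|p^*\|$. Convexity gives $\Gamma(0)-\Gamma(p^*)\le\Delta\|p^*\|\le1$.

On the ball, the map $p\mapsto p-\nabla\Gamma(p)/\kappa$ fixes $p^*$ and contracts distances by the factor $1-\kappa^{-2}$. By induction, the $j$th iterate stays in the ball and is within $3\kappa^{-2}(1-\kappa^{-2})^j+\kappa^{-7}$ of $p^*$. The final iterate $p=(y,B)$ is thus within $2\kappa^{-7}$ of $p^*$, and $\|\nabla\Gamma(p)\|\le2\kappa^{-6}$.

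It remains to change coordinates. Put $C=I+B$ and $D=H(p)-C^{-2}$. By (3) and (4), $\nabla\Gamma(p)$ has the form $(q,\operatorname{sym}(DC))$. The gradient at the origin of the coordinates around $\theta\oplus p$ is $(Cq,CDC)$. In an eigenbasis of $C$, the two matrices have entries $(c_i+c_j)D_{ij}/2$ and $c_ic_jD_{ij}$, with $0<c_i\le2$. Hence $\Delta_h(\theta\oplus p)\le2\|\nabla\Gamma(p)\|\le\kappa^{-5}/2$. ■

A call $\mathsf{Follow}(\theta,h,\psi)$ is *proper* if $\theta$ is centered for $h$, and $\psi$ and all $h+t\psi$ with $0\le t\le1$ are tame.

**Lemma 3.3** *A proper call with good estimates returns a state centered for $h+\psi$. If an iteration raises $t$ to $t'$, then the state at its start satisfies $\Delta_{h+t'\psi}\le3\kappa^{-3}$, and also $\Delta_{h+t'\psi}\ge\kappa^{-3}$ if $t'<1$. Moreover, $t'<1$ implies $t'-t\ge n^{-O(1)}$.*

*Proof.* Suppose inductively that $\theta$ is centered for $h+t\psi$. The gradient defining the decrement changes by $(t'-t)a$, and $t'-t\le1$. So the new decrement differs from $(t'-t)\|a'\|$ by at most $\kappa^{-8}+\kappa^{-5}/2\le\kappa^{-3}$. Now $(t'-t)\|a'\|\le2\kappa^{-3}$, with equality if $t'<1$. This proves both bounds, and Lemma 3.2 continues the induction. Finally, $A^{\mathsf T}A\preceq\frac54I$ gives $\|a\|\le2W\sqrt{n+1}$, which implies the last claim. ■

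**Lemma 3.4** *Let $(F,U)$ be valid, and write $\psi=\psi_{F,U}$.*

1. *We have $\omega\ge0$ and $\omega(x^*)=0$.*
2. *If $F'\supseteq F$ and $(F',U')$ is valid, then $\omega\le U'/U+5N\hat c_{F'}$.*
3. *For $0\le t\le1$ and any arc set $F'\supseteq F$, the functions $\psi$, $h_F+t\psi$, $th_{F'}$, $h_{F'\setminus F}$, and $h_F+th_{F'\setminus F}$ are tame.*
4. *We have $(h_F+\psi)(x^*)\le1$ and $\Psi(h_F)\le\Psi(h_F+\psi)=O(n\log n)$.*

*Proof.* Write

$$\omega(z)=\int_{-\infty}^\infty\bigl(g(S_r(z))-g^*\mathbf 1_{[0,1)}(r)\bigr)\,dr.\tag{7}$$

If $S_r(z)$ is not closed, the integrand lies between $2$ and $5N$. Suppose it is closed. For $r\notin[0,1)$, it is $\emptyset$ or $\bar V$, and the integrand vanishes. For $r\in[0,1)$, it is $X\cup\{\top\}$ with $X\in\mathcal D(F)$, and the integrand is $(f(X)-f^*)/U$. This proves claim 1. Claim 2 follows by distinguishing whether $S_r(z)$ is closed for $F'$.

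The functions in claim 3 are nonnegative. Up to additive constants, they come from submodular functions bounded by $2KN^2$, so Lemma 2.1 applies.

The function $K\hat c_F+T\omega$ vanishes at $x^*$ and has Lipschitz constant at most $4KN^{5/2}$. By the choice of $\sigma$, both $(h_F+\psi)(x^*)$ and $\mathbf E(h_F+\psi)(x^*+\sigma\xi)$ are at most $1$. The state $(x^*,\sigma I)$ then shows that $\Psi(h_F+\psi)\le n+1+n\ln(1/\sigma)$. ■

**Lemma 3.5** *If $(F,U)$ is valid and the draw in $\mathsf{Chain}$ is good, then $\top\in V_0$ and $\bot\in V_{m+1}$. The function $\pi$ is nonnegative and submodular, and $\pi([j])\le\delta$ for $0\le j\le m$. Moreover, $X^*\cup\{\top\}=V_0\cup\bigcup_{j\in Y^*}V_j$ for some $Y^*\subseteq[m]$, so that $\pi(Y^*)=0$.*

*Proof.* Consecutive elements of a block differ by less than $\tau$, so $X^*\cup\{\top\}$ splits no block. In particular, there are at least two blocks.

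For $0\le j\le m$, the set $V_0\cup\dots\cup V_j$ equals $S_r(z)$ on an interval of length at least $\tau$. The integrand in (7) is nonnegative, and $\omega(z)/\tau\le n^{32}/T<2$. Hence this set is closed. Being nonempty and proper, it contains $\top$ and avoids $\bot$. The integrand on the interval is therefore $\pi([j])/U$, which gives $\pi([j])\le\delta$. The remaining claims follow. ■

**Lemma 3.6** *Under the assumptions of Lemma 3.5, the pair $(F',U/\rho)$ obtained in Step 3 is valid.*

*Proof.* The value of a nonnegative submodular function on a union, or on an intersection, of a nonempty family is at most the sum of its values on the members. We use this fact repeatedly.

We show by induction on the level $r$ that, for $J=(a,b]$ and $i\in J$,

- (a) $i\in R_J(i)$, and $R_J(i)\subseteq Y^*$ if $i\in Y^*$;
- (b) $\pi([a]\cup R_J(i))\le\delta_r$.

Level $0$ is covered by Lemma 3.5. Assume the claims for level $r$. Then $j\notin Z_J(j)$ and $\pi([a]\cup Z_J(j))\le n\delta_r$, also when the union defining $Z_J(j)$ is empty. Furthermore, $j\notin Y^*$ implies $Y^*\cap J\subseteq Z_J(j)$.

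Consider the scan for an element $i$ at level $r+1$. Just before $J=(a,b]$ is treated, we have $[b]\subseteq Y$. Treating $J$ removes only elements of $J$, so $i$ remains in $Y$.

For (a), let $i\in Y^*$, and assume that $Y\setminus[b]\subseteq Y^*$. This holds when the scan starts. For $j\in J\setminus Y^*$,

$$Y_j=([a]\cup Z_J(j))\cup(Y\cap Y^*),$$

and hence $\pi(Y_j)\le n\delta_r+\pi(Y)+\pi(Y^*)=\pi(Y)+n\delta_r$. Thus $j$ is removable and is removed. The new set satisfies $Y\setminus[a]\subseteq Y^*$, as required.

For (b), consider the submodular function

$$q(Z)=\pi((Y\setminus J)\cup Z)-\pi(Y)+\delta\qquad(Z\subseteq J).$$

It is nonnegative, because

$$\pi((Y\setminus J)\cup Z)+\pi([b])\ge\pi(Y)+\pi([a]\cup Z)\ge\pi(Y).$$

Each removable $j$ has $q(Z_J(j))\le n\delta_r+\delta\le2n\delta_r$. Taking the intersection therefore raises $\pi(Y)$ by at most $2n|J|\delta_r$. At the end of the scan, $\pi(Y)\le\delta_r+2n^2\delta_r\le\delta_{r+1}$. This completes the induction.

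By (a) and Lemma 3.5, no new arc leaves $X^*\cup\{\top\}$. Every $X\in\mathcal D(F')$ corresponds to a set $Y\subseteq[m]$ with $Y=\bigcup_{i\in Y}R_{[m]}(i)$. By (b), or by Lemma 3.5 if $Y=\emptyset$,

$$f(X)-f^*\le n\delta_d\le n^{3d+33}U/T=U/\rho.\qquad■$$

**Theorem 3.7** *If all estimates and draws are good, then every pair $(F,U)$ is valid, every call of $\mathsf{Follow}$ is proper, and the output minimizes $f$.*

*Proof.* By submodularity, $f(X)-f(\emptyset)$ lies between $\sum_{v\in X}(f(V)-f(V\setminus\{v\}))$ and $\sum_{v\in X}(f(\{v\})-f(\emptyset))$. So the initial pair is valid. The state $(0,I)$ has decrement zero for $h=0$. Lemmas 3.3–3.6 carry the first two claims from each phase to the next. At termination $f(X_F)\le f^*+U<f^*+1$, and $f$ is integer-valued. ■

## 4 Complexity

We first bound one call of $\mathsf{Follow}$ by the increase of $\Psi$, and then add up these increases.

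**Lemma 4.1** *A proper call $\mathsf{Follow}(\theta,h,\psi)$ with good estimates makes $\tilde O(1+\sqrt\Lambda)$ estimates, where $\Lambda=\Psi(h+\psi)-\Psi(h)$.*

*Proof.* Let $0=t_0<t_1<\dots<t_q=1$ be the values of $t$. Each iteration makes $\tilde O(1)$ estimates, so it suffices to bound $q$. By Lemma 3.2, a unique Gaussian law minimizes $G_{h+t_j\psi}$. Let $G_j$ and $\Phi_j$ be the values of $G_h$ and $\mathbf E\psi$ at this law.

Comparing the minimizers for $t_j$ and $t_{j+1}$ in both objectives gives $\Phi_j\ge\Phi_{j+1}$ and

$$G_{j+1}-G_j\ge t_j(\Phi_j-\Phi_{j+1})\ge0.\tag{8}$$

Since $\psi\ge0$, we also have $G_q-G_0\le\Lambda$.

Suppose that $t_{j+1}<1$, and use the coordinates around the state at the start of this iteration. By Lemmas 3.2 and 3.3, the minimizer for $t_j$ has norm at most $\kappa^{-4}/2$, and the one for $t_{j+1}$ has norm at least $\kappa^{-4}$. Both lie in the ball of Lemma 3.1, where both objectives are $(1/\kappa)$-strongly convex. Evaluate each objective at the minimizer of the other, and add the two excesses. The result is

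$$(t_{j+1}-t_j)(\Phi_j-\Phi_{j+1})\ge\kappa^{-9}/4.$$

With $\alpha_j=t_{j+1}/t_j-1$, inequality (8) now gives

$$\alpha_j(G_{j+1}-G_j)\ge\kappa^{-9}/4\qquad(1\le j\le q-2).$$

By Lemma 3.3, $\sum_{j\ge1}\log_2(1+\alpha_j)=\log_2(1/t_1)=O(\log n)$. Hence $O(\log n)$ indices have $\alpha_j>1$, and the other $\alpha_j$ sum to $O(\log n)$. By the Cauchy–Schwarz inequality, the number of those other indices with $j\le q-2$ is at most

$$2\kappa^{9/2}\sum_{j:\,\alpha_j\le1}\sqrt{\alpha_j(G_{j+1}-G_j)}=O\bigl(\kappa^{9/2}\sqrt{\Lambda\log n}\bigr).\qquad■$$

**Lemma 4.2** *Suppose that all estimates and draws are good, and that there are $P$ scaling phases. Then all calls of $\mathsf{Follow}$ together make $\tilde O(\sqrt{nP}+P)$ estimates.*

*Proof.* Let $(F_i,U_i)$ be the pair after $i$ phases. Put $F_{P+1}=F_P$ and $U_{P+1}=U_P/\rho$. This last pair is valid too, since every member of $\mathcal D(F_P)$ is a minimizer. The numbers $\Psi_i=\Psi(h_{F_i})$ are nondecreasing. By (2) and Lemma 3.4, they lie between $0$ and $O(n\log n)$.

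The call in Step 0 has $\Lambda\le\Psi_0$. In the phase that starts from $(F_i,U_i)$, the call in Step 4 has $\Lambda=\Psi_{i+1}-\Psi_i$.

For the call in Step 1, we look two phases ahead. Since $U_{i+2}/U_i=1/T$, claim 2 of Lemma 3.4 gives, after smoothing,

$$h_{F_i}+\psi_{F_i,U_i}\le h_{F_{i+2}}+1+\frac5{N^2}h_{F_{i+2}}.$$

Take expectations under the law attaining $\Psi_{i+2}$. By (2), the last term contributes at most $5\Psi_{i+2}/N^2\le1$. This call therefore has $\Lambda\le\Psi_{i+2}-\Psi_i+2$.

These bounds telescope, so the values $\Lambda$ of the $2P+1$ calls sum to $O(n\log n+P)$. Lemma 4.1 and the Cauchy–Schwarz inequality complete the proof. ■

**Lemma 4.3** *Given that all earlier estimates and draws are good, the next one fails to be good with probability at most $n^{-12}$.*

*Proof.* Every estimate is made in coordinates around a state with $A^{\mathsf T}A\preceq\frac54I$. One copy of the estimator thus has mean squared norm at most $4(n+1)W^2$, and Chebyshev's inequality proves the claim for estimates.

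Consider a draw from a state $(x,A)$ centered for $h=h_F+\psi_{F,U}$. By (2) and Lemmas 3.2 and 3.4, $T\,\mathbf E\,\omega(z)\le\Psi(h)+1\le n^2$. By Markov's inequality, the first condition for a good draw fails with probability at most $n^{-13}$.

For the second condition, we bound $y=A^{-1}(x^*-x)$. Choose $s>0$ so that $p=s(y,-I)$ has norm $1/\kappa$. Then $s\le1/2$ and $z_p=(1-s)z_0+sx^*$. Since $\varphi$ is convex and nonnegative, and $\varphi(x^*)\le n$,

$$\Gamma(p)-\Gamma(0)\le s\varphi(x^*)-n\ln(1-s)\le3ns.$$

On the other hand, Lemma 3.1 gives $\Gamma(p)-\Gamma(0)\ge\kappa^{-3}/2-\kappa^{-6}/2\ge\kappa^{-3}/4$. As $s|y|\le1/\kappa$, we conclude that $|y|\le12n\kappa^2\le n^2$.

Let $u\in X^*\cup\{\top\}$ and $v\notin X^*\cup\{\top\}$. The variable $z_u-z_v$ is normal, say with mean $\mu$ and standard deviation $\nu$. It is an affine function of $z$ that equals $1$ at $x^*$, so $|1-\mu|\le\nu n^2$.

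If $\nu\ge1/(2n^2)$, its density is at most $n^2$. Otherwise $\mu\ge1/2$, and either the variable is constant or its density on $[-1/4,1/4]$ is at most $1$. In all cases $\Pr(|z_u-z_v|<\tau)\le2\tau n^2$. There are at most $n^2$ such pairs, so the second condition fails with probability at most $2n^{-13}$. ■

**Theorem 4.4** *Fix $\varepsilon>0$, and let $f:2^V\to\mathbf Z$ be submodular with $|f|\le M$ and $M\ge2$. With probability at least $1-1/n$, the algorithm returns a minimizer of $f$ after*

$$\tilde O\bigl(\sqrt{n\log M}+n^\varepsilon\log M\bigr)$$

*rounds, using $n^{O(1)}\log M$ function evaluations and arithmetic operations. With $n^{O(1)}$ processors, its parallel running time is $\tilde O((\sqrt{n\log M}+n^\varepsilon\log M)\gamma)$, for $\gamma\ge1$.*

*Proof.* The initial scale is at most $1+4nM$. If it exceeds $2^{n^8}$, then $\log M=\Omega(n^8)$. The strongly polynomial algorithm of [13] runs in $O((n^6\gamma+n^7)\log n)$ time, which is then within all the stated bounds. Otherwise, the number of phases satisfies $P=O(\log M)$ and $P\le n^8$.

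Consider an idealized run in which each estimate or draw is repeated until it is good. By Lemma 4.2, it accepts at most $n^{10}$ estimates and draws. The actual run agrees with it unless some first attempt fails. By Lemma 4.3, this happens with probability at most $n^{-2}$.

In a run without failure, the output is a minimizer by Theorem 3.7. The calls of $\mathsf{Follow}$ take $\tilde O(\sqrt{nP}+P)$ rounds, and those of $\mathsf{Refine}$ take $O(n^\varepsilon P)$ rounds. Each estimate, each draw, and each round of $\mathsf{Refine}$ needs $n^{O(1)}$ evaluations and operations. Apart from the evaluations, these consist of sorting, summation, operations on sets, transitive closure, matrix multiplication, and matrix inversion [8]. All of them take polylogarithmic parallel time with polynomially many processors. ■

## 5 Discussions

The number of rounds must grow as a power of $\log M$. The following bound connects the two regimes treated in [4] and [5]. Its proof hides one random layer per round, as in [1, 4, 19], and lets the weights of the layers decay geometrically, as in [5].

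**Theorem 5.1** *Fix $a\ge1$, and let $n^2\le M\le2^{n/\log_2n}$. Suppose that a randomized algorithm makes at most $n^a$ evaluations and minimizes every submodular function $f:2^V\to\{0,\dots,M\}$ with probability at least $1/2$. Then it needs $\Omega((n\log^2M/\log n)^{1/3})$ rounds in the worst case.*

*Proof.* In this proof the symbols are chosen afresh. Put

$$\lambda=\lceil48(a+3)\ln n\rceil,\qquad b=\Bigl\lceil\Bigl(\frac n{\lambda\log_2M}\Bigr)^{1/3}\Bigr\rceil,\qquad \tau=b\lambda,\qquad s=3b\tau,$$

and $L=\lfloor\min\{n/(2s),\,(b/2)\log_2M\}\rfloor$. The upper bound on $M$ keeps the quantity inside the ceiling that defines $b$ bounded away from zero. Hence $L=\Theta((n\log^2M/\log n)^{1/3})$.

Take disjoint layers $V_1,\dots,V_L\subseteq V$ of size $2s$. The function will ignore all other elements. Split each layer uniformly and independently into halves $V_i^+$ and $V_i^-$. For $1\le i<L$, put $w_i=2^{\lfloor(L-1-i)/b\rfloor}$, so that $\sum_{j\ge i}w_j\le2bw_i$.

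Build an undirected network as follows. Join a source to each element of $V_1^+$, and a sink to each element of $V_1^-$, with capacity $w_1$. For $i<L$, add two hubs $q_i^+$ and $q_i^-$. Join $q_i^\pm$ to each element of $V_i^\pm\cup V_{i+1}^\pm$ with capacity $w_i$, and join the two hubs with capacity $\tau w_i$.

Let $f(X)$ be the least capacity of a cut whose source side agrees with $X$ on the layers. This is a partial minimum of a cut function, and so is submodular. Put

$$D_i=|X\cap V_i^+|-|X\cap V_i^-|,\qquad k_i=|X\cap(V_i\cup V_{i+1})|.$$

Trying the four positions of each pair of hubs gives

$$f(X)=w_1(s-D_1)+\sum_{i<L}w_i\min\{k_i,\ 4s-k_i,\ 2s+\tau-|D_i+D_{i+1}|\}.\tag{9}$$

In particular, $0\le f\le2sLw_1\le n\sqrt M\le M$.

To identify the minimizers, put $\phi_i=\tau\sum_{j\ge i}w_j$, with $\phi_L=0$. Send $\phi_1$ units from the source evenly into $V_1^+$. For each $i<L$, send $\phi_i$ units evenly from $V_i^+$ to $q_i^+$. From there, send $\tau w_i$ units to $q_i^-$ and $\phi_{i+1}$ units evenly into $V_{i+1}^+$. Use the reversed flow on the negative side.

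This flow saturates the cut formed by the edges between hubs. All other edges are unsaturated, since $\phi_i/s\le2w_i/3$, and they connect each side of that cut. The minimum cut is therefore unique, and every minimizer of $f$ meets $V_L$ in $V_L^+$.

Fix the random bits of the algorithm, and suppose that it uses at most $L-2$ rounds. Simulate it with modified answers: in round $r$, replace the terms with $i>r$ in (9) by $w_i\min\{k_i,4s-k_i\}$. These answers depend only on the splits of $V_1,\dots,V_{r+1}$. By induction, the queries of round $r$ depend only on the splits of $V_1,\dots,V_r$.

For such a query and any $i>r$, Hoeffding's inequality for sampling without replacement [12] gives

$$\Pr(|D_i|>\tau/2)\le2\exp\bigl(-\tau^2/(16s)\bigr)\le2n^{-a-3}.$$

If none of these events occurs, every modified answer equals the true one. So the simulated run coincides with the true run with probability at least $1-2n^{-2}$. The simulated output is independent of the split of $V_L$, and hence meets $V_L$ in $V_L^+$ with probability at most $2^{-s}$. The average success probability is thus below $1/2$, a contradiction. ■

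For $\log M=n^\alpha$ with fixed $0<\alpha<1$, Theorems 4.4 and 5.1 place the number of rounds between $n^{(1+2\alpha)/3}$ and $n^{(1+\alpha)/2}$, up to logarithmic factors. The two exponents meet as $\alpha$ tends to $1$. We do not know the correct exponent for smaller $\alpha$, nor for polynomially bounded $M$.

Two further questions remain. The factor $n^\varepsilon$ comes only from $\mathsf{Refine}$, and it would be desirable to remove it while keeping the work polynomial. It is also open whether the round bound of Theorem 4.4 can be combined with total work close to that of [10].
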